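# Structured Linear Systems can be Easy to Learn under Any Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a linear system from one trajectory can take exponentially many samples when the process noise is degenerate. We ask which prior knowledge of the state matrix rules this out for every unknown noise matrix, subject only to controllability. We answer this for all compact sets of non-explosive matrices: polynomial learnability is decided by the spectral radius of an explicit sum of Kronecker products. Symmetric systems turn out to be easy, however small their controllability Gramian, although ordinary least squares can need exponentially many samples on them. If symmetry holds only up to a small tolerance $\tau$, the best attainable error in dimension $n$ is $\frac2\pi\tau\log n+O(\tau)$. For normal matrices with spectrum in a fixed smooth subset of the open unit disc, the answer is topological: the class is easy if and only if the subset contains no closed curve.

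## 1 Introduction

A basic task in system identification is to recover the matrix $A$ of
$$x_{t+1}=Ax_t+Hw_t\tag{1}$$
from one trajectory of the state $x_t\in\mathbb R^n$, where $w_t$ is unobserved noise. The classical theory is asymptotic [3]. Finite sample analysis has since shown that, for isotropic noise, polynomially many samples in $n$ suffice [4, 5].

Tsiamis and Pappas [1] showed that this fails for general $H$. Controllable systems have infinite worst-case sample complexity, and robustly controllable ones can require exponentially many samples. Similar limits hold for learning to control [2]. The cause is poor excitation, measured by the least singular value of the controllability Gramian. Accordingly, the positive results in [1, 2] rest on assumptions about how the system is excited.

A modeler often knows little about $H$ but something about $A$. Diffusion makes $A$ symmetric, and conservation of energy makes it orthogonal. Finite sample results for structured $A$ [7, 8, 9] assume isotropic noise and save polynomial factors. One might expect no more, since stable symmetric networks with few inputs are standard examples of very small Gramians [10, 11].

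Two earlier observations point the other way. Weerts, Van den Hof and Dankers [12] showed that rank-reduced noise can make some parameter estimates variance-free. Baddoo et al. [13] found that imposing symmetry reduces the sensitivity of least squares to noise. To our knowledge, however, no polynomial bound uniform in $H$ was known, even for symmetric $A$. This paper determines exactly when such a bound exists. The contributions are as follows.

**–Symmetric systems are never hard.** Least squares with a symmetry constraint has polynomial sample complexity for every controllable pair. The bound involves neither the Gramian, nor the controllability index, nor the distance to uncontrollability. We also find the error floor for nearly symmetric systems, with its sharp leading constant.

**–A complete criterion.** For any compact set of non-explosive matrices, a spectral radius gives the sample complexity under the worst noise. The upper and lower bounds differ by a polynomial in $n$, logarithms, and a factor of two in the accuracy.

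**–The shape of the spectrum matters.** Normal systems with spectrum on smooth arcs are easy. Those with spectrum on an analytic loop inside the unit disc are exponentially hard, even when robustly controllable.

***Notation:*** We write $'$ for transpose, $^*$ for conjugate transpose, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $e_i$ for the canonical vectors. The letters $c,C$ denote positive constants that may change between uses and depend only on their subscripts.

## 2 Learnability under Unknown Noise

In (1), let $x_0=0$ and let the $w_t\sim\mathcal N(0,I_r)$ be independent. We observe $x_0,\dots,x_N$ exactly. Put
$$\Sigma=HH',\qquad \Gamma_T=\sum_{k=0}^{T-1}A^k\Sigma (A')^k .$$
Throughout, $0<\delta\le1/4$.

**Assumption 1.** The matrix $A$ belongs to a known nonempty compact set $\mathcal A\subset\mathbb R^{n\times n}$, called the *prior*, whose members have spectral radius at most one. The matrix $H$ is unknown, has full column rank, and satisfies $\|H\|\le1$. The pair $(A,H)$ is controllable, that is, $\Gamma_n\succ0$.

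In particular, $\Sigma$ may be singular or arbitrarily ill-conditioned.

**Definition 1 (Noise-proof priors).** Let $N_*(\mathcal A,\epsilon,\delta)$ be the least $N\ge1$, possibly infinite, for which some estimator $F$ satisfies
$$\mathbb P(\|F-A\|\ge\epsilon)\le\delta$$
for all pairs obeying Assumption 1. A sequence of priors $\mathcal A_n$ is *noise-proof* if $N_*(\mathcal A_n,\epsilon,\delta)\le\mathrm{poly}(n,1/\epsilon,\log 1/\delta)$.

This is the poly-learnability of [1], for classes that leave the noise free. As in [1], we call pairs *robustly controllable* if their distance to uncontrollability [14],
$$d(A,H)=\min_{z\in\mathbb C}\sigma_{\min}\big(\begin{bmatrix}A-zI&H\end{bmatrix}\big),$$
is at least $1/\mathrm{poly}(n)$.

The ordinary least squares estimate is
$$\hat A=\Big(\sum_{t<N}x_{t+1}x_t'\Big)V^{-1},\qquad V=\sum_{t<N}x_tx_t' .$$
It can fail on very simple symmetric systems. Let $A_0$ be the tridiagonal matrix of size $n-1$ with zero diagonal and off-diagonal entries $1/4$, and consider
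$$A=\begin{bmatrix}0&0\\0&A_0\end{bmatrix},\qquad H=\begin{bmatrix}e_1&e_2\end{bmatrix}.\tag{2}$$

**Proposition 1 (Least squares can fail).** System (2) has $d(A,H)\ge cn^{-7/2}$. Nevertheless, $\mathbb P(\|\hat A-A\|\ge1/10)\ge1/2$ whenever $n<N\le4^{n-3}$.

The last state of (2) has exponentially small variance, as in the hard chains of [1]. The failure could therefore be due either to the system or to the algorithm.

**Question 1.** Are symmetric matrices noise-proof?

**Question 2.** Which priors are noise-proof?

**Remark 1 (Exogenous inputs).** A white Gaussian input $Bu_t$ can be treated as additional noise. All our upper bounds therefore hold with such inputs whenever $(A,[H\ B])$ is controllable. The lower bounds take $B=0$, as in [1].

## 3 Symmetric systems are poly-learnable

We first record what least squares achieves for every system. The Gramian grows at a rate controlled by the eigenvalues alone.

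**Lemma 1 (Relative growth).** If $\rho(A)\le1$, then $\Gamma_N\preceq e^4N^{2n-1}\Gamma_n$ for all $N\ge1$. If $\rho(A)\le\varrho<1$, then $\Gamma_N\preceq2\Gamma_{T_\varrho}$ for all $N$, where
$$T_\varrho=\Big\lceil\frac{3n}{1-\varrho}\log\frac4{1-\varrho}\Big\rceil .$$

This replaces the norm bound of [1, Lemma 1] with one that is invariant under changes of coordinates. The next lemma puts the small-ball and self-normalized analysis of [4, 5, 15] in the same invariant form. Write
$$E=\hat A-A,\qquad R=\sum_{t<N}(x_{t+1}-\hat Ax_t)(x_{t+1}-\hat Ax_t)' .$$

**Lemma 2 (Coordinate-free least squares).** There are universal constants $c_0,c_1$ with the following property. Let $(A,H)$ be controllable, let $T\ge n$, and suppose $\Gamma_N\preceq g\Gamma_T$ with $g\ge1$. Put $L=n\log(2ng/\delta)$. If $N\ge c_0TL$, then with probability at least $1-\delta$,
$$V\succeq\tfrac N{16}\Gamma_T,\qquad EVE'\preceq c_1L\,\Sigma,\qquad \tfrac N2\Sigma\preceq R\preceq2N\Sigma .\tag{3}$$

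When $\rho(A)\le1$, Lemma 1 allows $L\le Cn^2\log(N/\delta)$. Since $\Sigma\preceq\Gamma_T$, the event (3) gives
$$\|V^{-1/2}EV^{1/2}\|\le4\sqrt{c_1L/N}.\tag{4}$$

To interpret (4), choose an orthonormal basis with $V=\mathrm{diag}(v_1,\dots,v_n)$ and $v_1\ge\dots\ge v_n$. Then $|E_{ij}|\le4\sqrt{c_1L/N}$ for all $i\ge j$. So *half of every system is easy to learn*. Only the influence of weakly excited directions on strongly excited ones can stay hidden. Symmetry determines that half from the other.

Let $\hat A_{\rm sym}$ minimize $\sum_{t<N}\|x_{t+1}-Fx_t\|^2$ over symmetric $F$. This is the symmetric Procrustes problem, which has a closed-form solution [16].

**Theorem 1 (Symmetric systems).** Let $A=A'$ with $\|A\|\le1$, let $(A,H)$ be controllable, and let $0<\epsilon\le1$. Then $\|\hat A_{\rm sym}-A\|<\epsilon$ with probability at least $1-\delta$, provided
$$N\ge Cn^2\Big(n+\frac1{\epsilon^2}\Big)\log\frac n{\epsilon\delta}.\tag{5}$$
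If $\|A\|\le\varrho<1$, then $N\ge Cn(T_\varrho+\epsilon^{-2})\log(n/\delta)$ suffices.

For stable systems, the term $n\log(n/\delta)/\epsilon^2$ is the same as in the isotropic bound of [4]. On system (2), the constraint reduces the sample complexity from exponential to polynomial.

Exact symmetry is an idealization. The next result gives the cost of violating it.

**Theorem 2 (Nearly symmetric systems).** Let $\mathcal A_\tau=\{A:\|A\|\le1,\ \|A-A'\|\le2\tau\}$.

1. For every controllable pair with $A\in\mathcal A_\tau$ and every $0<\epsilon\le1$, condition (5) implies that, with probability at least $1-\delta$,
$$\|\hat A_{\rm sym}-A\|<\epsilon+\tau\Big(\frac2\pi\log n+3\Big).$$
2. If $0<\epsilon\le\min\{1,\frac2\pi\tau(\log n-1)\}$, then $N_*(\mathcal A_\tau,\epsilon,\delta)=\infty$.

Thus the worst noise amplifies asymmetry by $\frac2\pi\log n$, and $\hat A_{\rm sym}$ attains this floor up to $O(\tau)$. The constant comes from classical results on triangular truncation [17, 18].

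## 4 A spectral radius decides learnability

Let $A,\tilde A$ be two candidates, and from now on write $\Delta=\tilde A-A$. Their one-step predictions differ by $\Delta x_t$, which under $A$ has covariance $\Delta\Gamma_t\Delta'$. They are hard to distinguish when this is small compared with $\Sigma$. The noise cannot make it arbitrarily small at will, because $\Gamma_t$ is itself linear in $\Sigma$. Finding the worst noise is therefore an eigenvalue problem.

**Definition 2 (Separation).** Put
$$s_T(A,\tilde A)=\rho\Big(\sum_{k=0}^{T-1}\Delta A^k\otimes\Delta A^k\Big).$$
The *separation time* $T_*(\mathcal A,\epsilon)$ is the least integer $T\ge1$, possibly infinite, such that
$$T\,s_T(A,\tilde A)\ge1\quad\text{for all }A,\tilde A\in\mathcal A\text{ with }\|\Delta\|\ge\epsilon .$$

The following is a version of the Collatz–Wielandt formula for positive maps; compare [19].

**Lemma 3 (Worst-case noise).**

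1. If $\eta>s_T(A,\tilde A)$, then some $\Sigma\succ0$ satisfies $\Delta\Gamma_T\Delta'\preceq\eta\Sigma$.
2. If some $\Sigma\succeq0$ satisfies $\Gamma_T\succ0$ and $\Delta\Gamma_T\Delta'\preceq\eta\Sigma$, then $s_T(A,\tilde A)\le\eta$.

In particular, $s_T$ is nondecreasing in $T$, and $s_T\ge s_1=\rho(\Delta)^2$.

**Theorem 3 (Characterization of noise-proof priors).** For every prior $\mathcal A$ and every $\epsilon>0$, with $T=\max\{n,T_*(\mathcal A,\epsilon)\}$,
$$\frac{T_*(\mathcal A,2\epsilon)}n\ \le\ N_*(\mathcal A,\epsilon,\delta)\ \le\ Cn^2\,T\log\frac T\delta .$$
Hence $\mathcal A_n$ is noise-proof if and only if $T_*(\mathcal A_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.

The upper bound is attained by a projection that needs no tuning:
$$\min_{F\in\mathcal A,\ \lambda\ge0}\ \lambda\qquad\text{subject to}\qquad(F-\hat A)V(F-\hat A)'\preceq\lambda R .\tag{6}$$
This program is convex when $\mathcal A$ is convex.

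Theorem 3 also identifies the only obstruction to finite sample complexity.

**Corollary 1 (Finite sample complexity).** $N_*(\mathcal A,\epsilon,\delta)$ is finite for every $\epsilon>0$ if and only if no two distinct members of $\mathcal A$ are block triangular in a common basis with identical diagonal blocks.

For linear constraints, the separation time can be computed exactly.

**Corollary 2 (Linear priors).** Let $\mathcal A$ be the spectral-norm unit ball of a nonzero subspace $\mathcal L\subset\mathbb R^{n\times n}$, and put
$$\theta=\min\{\rho(Z):Z\in\mathcal L,\ \|Z\|=1\}.$$
Then $T_*(\mathcal A,\epsilon)=\lceil(\theta\epsilon)^{-2}\rceil$ for $\epsilon\le1$. Such priors are noise-proof if and only if $1/\theta\le\mathrm{poly}(n)$.

*Proof.* Every pair with $\|\Delta\|\ge\epsilon$ has $s_T\ge\rho(\Delta)^2\ge\theta^2\epsilon^2$. Equality holds for the pair $(0,\epsilon Z)$, where $Z$ is a minimizer. ∎

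Symmetric, skew-symmetric and circulant matrices have $\theta=1$. For $n\ge2$, Toeplitz matrices have $\theta=0$, as does every sparsity pattern with a free off-diagonal entry. A subspace of dimension above $n(n+1)/2$ contains a nonzero strictly triangular matrix. So the symmetric matrices form a noise-proof linear prior of the largest possible dimension.

## 5 The shape of the spectrum affects learnability

### 5.1 Arcs are easy and loops are hard

Symmetric matrices are the normal matrices with real spectrum. To see how much of this is needed, let $K\subset\mathbb C$ be compact and invariant under conjugation. Let $\mathcal A_n(K)$ be the set of real normal matrices with spectrum in $K$. We consider only those $n$ for which it is nonempty. Arcs and curves are embedded, with nonvanishing tangent.

**Theorem 4 (Normal systems).** Let $K$ lie in the open unit disc and have finitely many components. Suppose each is a point, a $C^\infty$ arc, a $C^\infty$ Jordan curve, or the closure of a smoothly bounded domain. Then $\mathcal A_n(K)$ is noise-proof if and only if $K$ contains no Jordan curve.

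More precisely, the following hold for compact $K$ in the closed unit disc.

1. If $K$ is a finite disjoint union of points and $C^1$ arcs, then $T_*(\mathcal A_n(K),\epsilon)\le C_Kn/\epsilon^2$ for $\epsilon\le1$.
2. Suppose $K$ contains a $C^\infty$ Jordan curve $J$ lying in the open disc. Then, for some $\epsilon_J>0$, the quantity $N_*(\mathcal A_n(K),\epsilon_J,1/4)$ grows faster than every power of $n$ along even $n$. It grows at least exponentially if $J$ is analytic. These lower bounds remain true for pairs restricted by $d(A,H)\ge c_Jn^{-3/2}$.

For example, a circle of radius $1/2$ about the origin is exponentially hard. Removing any fixed open arc around the point $1/2$ makes it easy.

The intuition is as follows. A polynomial can map an arc almost onto the real line, which makes the system resemble a symmetric one. A loop instead supports a cyclic chain whose closing link the noise reaches only after many steps. There is an analogue in operator theory: approximately invariant subspaces of a normal operator are approximately reducing exactly when its spectrum has no interior and does not separate the plane [20].

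### 5.2 Loops become easy near the unit circle

Part 2 of Theorem 4 keeps the loop away from the unit circle. Scaled orthogonal matrices show that this is necessary, and locate the transition.

**Theorem 5 (Scaled orthogonal systems).** Let $n\ge2$, $0<\epsilon\le\varrho\le1$, and $\mathcal A=\varrho\,O(n)$. Then
$$N_*(\mathcal A,\epsilon,\delta)\ge\frac{\varrho^{-2n}-1}4,\qquad T_*(\mathcal A,\epsilon)\le Cn^2\log n+\frac{2\varrho^{2-2n}}{\epsilon^2}.$$

By Theorem 3, the sample complexity is $\varrho^{-2n}$ up to a factor $\mathrm{poly}(n,1/\epsilon,\log1/\delta)$. Thus $\varrho_nO(n)$ is noise-proof exactly when $1-\varrho_n=O(\log n/n)$.

## 6 Conclusion

A small Gramian does not by itself make identification hard. Hardness requires two admissible models whose difference the noise can hide, and Theorem 3 measures how well it can do so. The table summarizes the cases treated here.

| Prior on $A$ | Sample complexity under the worst noise |
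|---|---|
| Unit ball of a subspace containing a nonzero nilpotent | infinite |
| Symmetric | $\tilde O(n^3+n^2/\epsilon^2)$ |
| Symmetric up to small $\tau$ | error floor $\frac2\pi\tau\log n+O(\tau)$ |
| Normal, spectrum on fixed smooth arcs | $\tilde O(n^3/\epsilon^2)$ |
| Normal, spectrum on an interior analytic loop | at least exponential |
| $\varrho\,O(n)$ | $\varrho^{-2n}$, up to polynomial factors |

We have not optimized the polynomial factors, and we do not claim that (6) is tractable for nonconvex priors. Theorem 4 leaves curves with corners or cusps open. Finally, the upper bounds use the exact state observations of the model in [1]. It would be useful to know how they degrade when sensor noise masks the weakly excited directions.

## References

[1] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[2] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

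[3] L. Ljung, *System Identification: Theory for the User*. Prentice Hall, 1999.

[4] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[5] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[6] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," *CDC*, 2019.

[7] Y. Zheng and G. Cheng, "Finite-time analysis of vector autoregressive models under linear restrictions," *Biometrika*, 2021.

[8] H. Tyagi and D. Efimov, "Learning linear dynamical systems under convex constraints," arXiv:2303.15121.

[9] M. Vu, A. Y. Lokhov, and M. Vuffray, "Symmetric linear dynamical systems are learnable from few observations," arXiv:2512.05337.

[10] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, 2014.

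[11] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205.

[12] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, "Prediction error identification of linear dynamic networks with rank-reduced noise," *Automatica*, 2018.

[13] P. J. Baddoo, B. Herrmann, B. J. McKeon, J. N. Kutz, and S. L. Brunton, "Physics-informed dynamic mode decomposition (piDMD)," arXiv:2112.04307.

[14] R. Eising, "Between controllable and uncontrollable," *Systems Control Lett.*, 1984.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[16] N. J. Higham, "The symmetric Procrustes problem," *BIT*, 1988.

[17] W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.*, 1973.

[18] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, 1993.

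[19] D. E. Evans and R. Høegh-Krohn, "Spectral properties of positive maps on $C^*$-algebras," *J. London Math. Soc.*, 1978.

[20] K. J. Harrison, "Strongly reductive operators," *Acta Sci. Math. (Szeged)*, 1975.

[21] A. J. Hoffman and H. W. Wielandt, "The variation of the spectrum of a normal matrix," *Duke Math. J.*, 1953.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] D. Gaier, *Lectures on Complex Approximation*. Birkhäuser, 1987.

[24] C. Pommerenke, *Boundary Behaviour of Conformal Maps*. Springer, 1992.

## Appendix A. Testing and distance to uncontrollability

Our lower bounds use the two-point method, as do [6, 1]. Gramians always refer to $(A,H)$.

**Lemma A.1.** Let $\|\Delta\|\ge2\epsilon$ and $\Delta=HD$. If $N\operatorname{tr}(D\Gamma_ND')<1$, then every estimator has error at least $\epsilon$ with probability above $1/4$ under one of $(A,H)$ and $(\tilde A,H)$. This applies in particular if $H$ is invertible, $\Delta\Gamma_N\Delta'\preceq\eta\Sigma$, and $nN\eta<1$.

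*Proof.* The second system reads $x_{t+1}=Ax_t+H(Dx_t+w_t)$. By the chain rule, the KL divergence of the two trajectory laws is
$$\tfrac12\sum_{t<N}\operatorname{tr}(D\Gamma_tD')<\tfrac12 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two success events are disjoint, so the failure probabilities sum to more than $1/2$. For the last statement, $D=H^{-1}\Delta$ satisfies $D\Gamma_ND'\preceq\eta I$. ∎

**Lemma A.2.** Let $A$ be a complex normal matrix whose eigenvalues are pairwise at least $\gamma$ apart, with $\gamma\le2$. Let $h$ be a unit vector with $HH^*\succeq hh^*$. If $|v^*h|\ge b$ for every unit eigenvector $v$, then $d(A,H)\ge\gamma b/6$.

*Proof.* Fix $z\in\mathbb C$ and a unit vector $y$. Let $v$ correspond to an eigenvalue nearest to $z$, and let $y_\perp$ be the component of $y$ orthogonal to $v$. The other eigenvalues are at least $\gamma/2$ from $z$. If $\|y_\perp\|\ge b/3$, then $\|y^*(A-zI)\|\ge\gamma b/6$. Otherwise,
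$$\|y^*H\|\ge|y^*h|\ge b\sqrt{8/9}-b/3\ge b/2 .\qquad∎$$

## Appendix B. Proof of Proposition 1

The eigenvalues of $A_0$ are $\frac12\cos(j\pi/n)$ for $1\le j<n$. Its unit eigenvectors have first entries $\sqrt{2/n}\sin(j\pi/n)$. Lemma A.2 applies with $\gamma=cn^{-2}$ and $b=cn^{-3/2}$. The distance to uncontrollability of a direct sum is the minimum over its blocks, which proves the first claim.

For $N>n$, the matrix $V$ is almost surely invertible. Indeed, $\det[x_1\cdots x_n]$ is a polynomial in the noise. It is nonzero for an impulse in the first channel followed by an impulse in the second.

Let $X_c$ have as rows the last $n-1$ coordinates of $x_0,\dots,x_{N-1}$. Let $\lambda$ be the least eigenvalue of $X_c'X_c$, with unit eigenvector $v$. We have $\|A_0\|\le1/2$, and $e_n'A^ke_2=0$ for $k<n-2$. Hence
$$\mathbb E\lambda\le\mathbb EV_{nn}\le N\sum_{k\ge n-2}4^{-k}\le\tfrac13,$$
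so $\mathbb P(\lambda>4)\le1/12$.

The first coordinates of $x_1,\dots,x_N$ form a standard Gaussian vector $y$, independent of $X_c$. Put $y^-=(0,y_1,\dots,y_{N-1})'$. Write the first row of $\hat A$ as $(a,u')$; its true value is zero. The normal equations give $X_c'X_cu=X_c'(y-ay^-)$, so
$$v'u=\lambda^{-1/2}(\xi-a\xi^-),\qquad \xi=\frac{v'X_c'y}{\sqrt\lambda},\quad \xi^-=\frac{v'X_c'y^-}{\sqrt\lambda}.$$
Given $X_c$, the variable $\xi$ is standard Gaussian, and $\xi^-$ is centered Gaussian with variance at most one.

If $\lambda\le4$ and $\|\hat A-A\|<0.1$, then $|\xi|<0.2+0.1|\xi^-|$. The success probability is therefore at most
$$\tfrac1{12}+\mathbb P(|\xi|<0.4)+\mathbb P(|\xi^-|>2)\le\tfrac1{12}+0.32+0.05<\tfrac12 .\qquad∎$$

## Appendix C. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with $|\lambda_i|\le\varrho\le1$. Newton interpolation of $z^t$ and the Cayley–Hamilton theorem give
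$$A^t=\sum_{j=0}^{\min(t,n-1)}h_{t-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i=1}^j(A-\lambda_iI).$$
Here $h_{t-j}$ is the sum of all $\binom tj$ monomials of degree $t-j$ in its arguments. Thus $A^t$ is a combination of $I,\dots,A^{n-1}$ whose coefficients have total modulus at most
$$b_t=\sum_{j\le\min(t,n-1)}\binom tj\varrho^{t-j}2^j .$$
By Cauchy–Schwarz, $A^t\Sigma(A')^t\preceq b_t^2\Gamma_n$. For $t<N$ we have $b_t\le\sum_{j<n}(2N)^j/j!\le e^2N^{n-1}$. Summing over $t$ proves the first claim.

If $\varrho<1$, put $a=(1-\varrho)/2$. Since $2^j\le(2/a)^na^j$, the binomial theorem gives $b_t\le(2/a)^n(1-a)^t$. Therefore
$$\sum_{t\ge T_\varrho}b_t^2\le(2/a)^{3n}e^{-2aT_\varrho}\le1 .$$
As $T_\varrho\ge n$, we obtain $\Gamma_N\preceq\Gamma_{T_\varrho}+\Gamma_n\preceq2\Gamma_{T_\varrho}$. ∎

**Proof of Lemma 2.** The statement is invariant under changes of state coordinates, so assume $\Gamma_T=I$. Let $X$ and $W$ have rows $x_t'$ and $w_t'$ for $t<N$. Put $\Lambda=4ng/\delta$.

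*Upper bound on $V$.* Since $\mathbb E\operatorname{tr}V\le Nng$, Markov's inequality gives $V\preceq N\Lambda I$ with probability at least $1-\delta/4$.

*Lower bound on $V$.* Fix a unit vector $v$. Given the trajectory up to time $t-T$, the variable $v'x_t$ is Gaussian with variance one. The conditional expectation of $e^{-(v'x_t)^2}$ is therefore at most $3^{-1/2}\le e^{-1/2}$.

Let $m=\lfloor N/T\rfloor-1\ge N/(2T)$, and put $Y_j=\sum_{i=1}^m(v'x_{j+iT})^2$ for $0\le j<T$. Iterated conditioning gives $\mathbb Ee^{-Y_j}\le e^{-m/2}$. Since $v'Vv\ge\sum_jY_j$, convexity gives $\mathbb Ee^{-v'Vv/T}\le e^{-N/(4T)}$. Hence
$$\mathbb P(v'Vv\le N/8)\le e^{-N/(8T)} .$$
Take a $1/(10\sqrt\Lambda)$-net of the sphere with at most $(21\sqrt\Lambda)^n$ points. For $c_0$ large, all of them satisfy $v'Vv>N/8$ with probability at least $1-\delta/4$. Together with the upper bound on $V$, this gives, for every unit $v$,
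$$\|Xv\|\ge\sqrt N\,(8^{-1/2}-1/10)\ge\sqrt N/4 .$$

*Noise term.* For a fixed unit $u\in\mathbb R^r$, the self-normalized inequality [15, Theorem 1] states that, with probability at least $1-\delta'$,
$$\|(NI+V)^{-1/2}X'Wu\|^2\le\log\det(I+V/N)+2\log(1/\delta').$$
Apply it on a $1/2$-net of at most $5^r$ points, with $\delta'=\delta/(4\cdot5^r)$. On the previous events, $NI+V\preceq17V$. Thus $Q=W'XV^{-1}X'W$ satisfies
$$\|Q\|\le68\big(n\log(1+\Lambda)+2\log(4\cdot5^r/\delta)\big)\le c_1L .$$
Since $E=HW'XV^{-1}$, we obtain $EVE'=HQH'\preceq c_1L\Sigma$.

*Residuals.* We have $R=H(W'W-Q)H'$. If $N\ge C(r+\log(1/\delta))$, then $\frac34NI\preceq W'W\preceq2NI$ with probability at least $1-\delta/4$ [22, Theorem 4.6.1]. For $c_0$ large this applies, and also $\|Q\|\le N/4$. A union bound over the four events completes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Upper bounds.** Choose an orthonormal basis with $V=\mathrm{diag}(v_1,\dots,v_n)$. Up to a constant, the least squares objective is $\sum_{ij}v_j(F_{ij}-\hat A_{ij})^2$. Hence $\hat A_{\rm sym}=\mathcal S(\hat A)$, where
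$$\mathcal S(M)_{ij}=\frac{v_jM_{ij}+v_iM_{ji}}{v_i+v_j}.$$
The map $\mathcal S$ is linear and fixes symmetric matrices. With $\Omega=(A-A')/2$,
$$\hat A_{\rm sym}-A=\mathcal S(E)+\mathcal S(\Omega)-\Omega .\tag{7}$$

Put $G=V^{-1/2}EV^{1/2}$. Then
$$\mathcal S(E)_{ij}=\frac{2\sqrt{v_iv_j}}{v_i+v_j}\cdot\frac{G_{ij}+G_{ji}}2 .$$
The first factor is the Gram matrix of the unit vectors $\sqrt{2v_i}\,e^{-v_it}$ in $L^2(0,\infty)$. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the norm. So $\|\mathcal S(E)\|\le\|G\|$.

Under (5), Lemmas 1 and 2 apply with $T=n$, and (4) gives $\|G\|<\epsilon$. In the stable case, use $T=T_\varrho$ and $g=2$ instead. Since $\Omega=0$ for symmetric $A$, this proves Theorem 1.

For Theorem 2, let $\xi_i$ be independent exponential variables with rates $v_i$. Then
$$\mathcal S(\Omega)_{ij}=\frac{v_j-v_i}{v_i+v_j}\,\Omega_{ij}=\mathbb E\operatorname{sgn}(\xi_i-\xi_j)\,\Omega_{ij}.$$
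Each realization of the sign matrix is a reordering of $[\operatorname{sgn}(i-j)]$. It suffices to bound entrywise multiplication by this matrix; compare [18].

Put $\theta_l=(2l-1)\pi/n$ for $1\le l\le n$. For integers $|k|<n$,
$$\operatorname{sgn}k=\frac1n\sum_{l=1}^n\cot(\theta_l/2)\sin(k\theta_l).$$
Indeed, for $k\ge1$ we have $\cot(\theta/2)\sin k\theta=1+2\sum_{j=1}^{k-1}\cos j\theta+\cos k\theta$, and $\sum_l\cos j\theta_l=0$ for $0<j<n$.

Entrywise multiplication by $[\sin((i-j)\theta)]$ is, up to a unimodular factor, half the difference of two unitary conjugations. It is therefore a contraction, and
$$\|\mathcal S(\Omega)\|\le\frac\tau n\sum_{l=1}^n|\cot(\theta_l/2)|\le\frac{4\tau}\pi\sum_{l\le n/2}\frac1{2l-1}\le\tau\Big(\frac2\pi\log n+\frac4\pi\Big).$$
Substituting in (7) proves part 1.

**Lower bound.** Let $Z_{ij}=\frac{2\tau}{\pi(j-i)}$ for $j>i$, and $Z_{ij}=0$ otherwise. Hilbert's inequality says that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Thus $\|Z-Z'\|\le2\tau$. Testing on the all-ones vector gives
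$$\|Z\|\ge\frac{2\tau}\pi\sum_{k=1}^{n-1}\frac{n-k}{nk}\ge\frac{2\tau}\pi(\log n-1).$$
Hence $A=\epsilon Z/\|Z\|$ and $\tilde A=-A$ belong to $\mathcal A_\tau$ and are $2\epsilon$ apart.

Let $H=\mathrm{diag}(1,a,\dots,a^{n-1})$. Each $\Delta A^k$ is strictly upper triangular, so $H^{-1}\Delta A^kH\to0$ as $a\downarrow0$. For any fixed $N$, Lemma A.1 applies once $a$ is small. ∎

## Appendix E. Proofs of Lemma 3, Theorem 3 and Corollary 1

**Proof of Lemma 3.** The matrix in Definition 2 represents the map
$$\Phi(M)=\sum_{k<T}\Delta A^kM(A')^k\Delta',$$
which preserves the semidefinite order. If $\eta>s_T$, the series $\Sigma=\sum_{j\ge0}\eta^{-j}\Phi^j(I)$ converges. It satisfies $\Sigma\succeq I$ and $\Phi(\Sigma)=\eta(\Sigma-I)$. This proves part 1.

For part 2, let $\Psi(M)=\sum_{k<T}A^k\Delta M\Delta'(A')^k$. The maps $\Phi$ and $\Psi$ are compositions of the same two maps in opposite orders, so they have the same spectral radius. The hypothesis gives $\Psi(\Gamma_T)\preceq\eta\Gamma_T$. Since $\Gamma_T\succ0$, it follows that $\operatorname{tr}\Psi^j(I)=O(\eta^j)$.

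Now $\Psi^j$ is represented by a sum $\sum_\alpha M_\alpha\otimes M_\alpha$, whose norm is at most $\sum_\alpha\|M_\alpha\|_F^2=\operatorname{tr}\Psi^j(I)$. Gelfand's formula gives $s_T\le\eta$. Monotonicity follows by combining the two parts with $\Gamma_T\preceq\Gamma_{T+1}$. ∎

**Proof of Theorem 3.** *Lower bound.* Suppose $nN<T_*(\mathcal A,2\epsilon)$. Then some pair with $\|\Delta\|\ge2\epsilon$ has $s_{nN}<1/(nN)$. Choose $\eta$ strictly between these two numbers. Lemma 3 provides $\Sigma\succ0$ with
$$\Delta\Gamma_N\Delta'\preceq\Delta\Gamma_{nN}\Delta'\preceq\eta\Sigma .$$
Rescale so that $\|\Sigma\|=1$, and put $H=\Sigma^{1/2}$. Both systems obey Assumption 1, and Lemma A.1 shows that $N$ samples do not suffice.

*Upper bound.* Assume $T<\infty$. Let $F$ be a measurably chosen minimizer of (6). One exists by compactness whenever $V\succ0$ and the program is feasible. Otherwise output any fixed matrix.

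Take $N=\lfloor Cn^2T\log(T/\delta)\rfloor$. By Lemma 1, for $C$ large we have $N\ge c_0TL$ and $N>160c_1TL$. On the event (3), the true matrix $A$ is feasible with $\lambda=2c_1L/N$. Consequently
$$(F-\hat A)V(F-\hat A)'\preceq4c_1L\Sigma .$$
With $\Delta=F-A$, this gives
$$\tfrac N{16}\Delta\Gamma_T\Delta'\preceq\Delta V\Delta'\preceq2(F-\hat A)V(F-\hat A)'+2EVE'\preceq10c_1L\Sigma .$$
As $T\ge n$, controllability gives $\Gamma_T\succ0$. Lemma 3 now yields
$$T\,s_T(A,F)\le160c_1TL/N<1 .$$
Since $Ts_T$ is nondecreasing and $T\ge T_*(\mathcal A,\epsilon)$, this forces $\|F-A\|<\epsilon$. ∎

**Proof of Corollary 1.** Suppose two distinct members have the stated form. Then every $\Delta A^k$ is strictly block triangular, so $s_T=0$ for all $T$. By Theorem 3, $N_*=\infty$ for $\epsilon\le\|\Delta\|/2$.

Conversely, suppose $s_n(A,\tilde A)=0$. With $T=n$, the map $\Phi$ is nilpotent, say $\Phi^m=0$. The matrix $\Phi^m(I)$ is the sum of $MM'$ over all products $M$ of $m$ factors $\Delta A^k$ with $k<n$. Hence all these products vanish. By Cayley–Hamilton, this remains true for arbitrary exponents $k$.

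Let $\mathcal V_j$ be the span of the ranges of all products $A^{k_0}\Delta A^{k_1}\cdots\Delta A^{k_j}$. Then
$$\mathbb R^n=\mathcal V_0\supseteq\dots\supseteq\mathcal V_m=\{0\},\qquad A\mathcal V_j\subseteq\mathcal V_j,\qquad\Delta\mathcal V_j\subseteq\mathcal V_{j+1}.$$
A basis adapted to this chain gives the stated form.

So if no distinct pair has that form, the continuous function $s_n$ is positive on the compact set of pairs with $\|\Delta\|\ge\epsilon$. It is bounded away from zero there, which makes $T_*$ and $N_*$ finite. ∎

## Appendix F. Proof of Theorem 4

The equivalence follows from parts 1 and 2. Indeed, if some component of $K$ is neither a point nor an arc, then it contains a smooth Jordan curve.

### F.1 Arcs

**Lemma F.1.** For $K$ as in part 1, there is a complex polynomial $p$ such that
$$\operatorname{Re}\big[(p(z)-p(w))^2\big]\ge\tfrac14|z-w|^2\qquad\text{for all }z,w\in K .$$

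*Proof.* Let the components $K_j$ have lengths at most $\ell$. Define $\varphi:K\to\mathbb R$ to be arclength on each component, plus a constant. Choose the constants so that the images of different components are at least $8+2\ell$ apart. Then $|\varphi(z)-\varphi(w)|\ge|z-w|$ on $K$.

Let $u(z)$ be the unit tangent in the direction of increasing $\varphi$, with $u=1$ at isolated points. The set $K$ has empty interior and connected complement. By Lavrentiev's theorem [23], polynomials are dense in $C(K)$. Hence some polynomial $p_1$ satisfies $|u\,\frac{dp_1}{dz}-1|\le1/8$ on $K$.

Fix points $z_j\in K_j$. Apply Runge's theorem [23] to the function equal to $\varphi(z_j)-p_1(z_j)$ near $K_j$, on a compact neighborhood of $K$ with connected complement. With Cauchy's estimate, this gives a polynomial $p_2$ such that
$$\Big|\frac{dp_2}{dz}\Big|\le\frac18\ \text{ on }K,\qquad|p_1(z_j)+p_2(z_j)-\varphi(z_j)|\le1 .$$

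Put $p=p_1+p_2$. Along each arc, $p-\varphi$ has derivative of modulus at most $1/4$. Thus $|p-\varphi|\le1+\ell/4$ on $K$. Whether or not $z$ and $w$ lie in the same component, it follows that
$$p(z)-p(w)=(1+\zeta)(\varphi(z)-\varphi(w))\quad\text{with }|\zeta|\le1/4 .$$
Finally, $\operatorname{Re}[(1+\zeta)^2]\ge1-\frac12-\frac1{16}\ge\frac14$. ∎

Let $A,\tilde A\in\mathcal A_n(K)$ have orthonormal complex eigenbases $a_i,b_j$ with eigenvalues $\lambda_i,\mu_j$. Put $M=p(\tilde A)-p(A)$. Normality gives
$$a_i^*Mb_j=(p(\mu_j)-p(\lambda_i))\,a_i^*b_j,\qquad b_j^*Ma_i=(p(\mu_j)-p(\lambda_i))\,b_j^*a_i .$$
Using the weights $|a_i^*b_j|^2$ as in [21], we obtain
$$\begin{aligned}\operatorname{Re}\operatorname{tr}M^2&=\sum_{ij}|a_i^*b_j|^2\operatorname{Re}\big[(p(\mu_j)-p(\lambda_i))^2\big]\\&\ge\tfrac14\sum_{ij}|a_i^*b_j|^2|\mu_j-\lambda_i|^2=\tfrac14\|\Delta\|_F^2 .\end{aligned}\tag{8}$$

Write $p(z)=\sum_{k\le q}\alpha_kz^k$, where we may assume $q\ge1$ and $p\ne0$. Put $\omega=\sum_k|\alpha_k|2^k$. Suppose $s_{2q}(A,\tilde A)<\eta\le1$. Lemma 3 provides $\Sigma\succ0$ with
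$$\|\Sigma^{-1/2}\Delta A^k\Sigma^{1/2}\|\le\sqrt\eta\qquad\text{for }k<2q .$$

Expand $M^2$ into words in $A$ and $\Delta$. Each word has length at most $2q$ and contains $\Delta$ at least twice. The coefficients have total modulus at most $\omega^2$. After a cyclic rotation, each word is a product of at least two factors $\Delta A^k$ with $k<2q$. Its trace therefore has modulus at most $n\eta$.

By (8), $\|\Delta\|^2\le4n\omega^2\eta$. Hence
$$s_{2q}(A,\tilde A)\ge\min\Big\{1,\frac{\|\Delta\|^2}{4n\omega^2}\Big\}.$$
Since $q$ and $\omega$ depend only on $K$, part 1 follows.

### F.2 Loops

Let $f$ map the unit disc conformally onto the interior of $J$. For a $C^\infty$ curve, $f$ extends to a $C^\infty$ embedding of the closed disc with nonvanishing derivative. For an analytic curve, it extends holomorphically to a larger disc [24, Chapter 3]. Put $\varrho=\max_{|z|\le1}|f(z)|<1$, and let $\alpha\ne0$ be the coefficient of $z$ in $f$.

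*Taylor tails.* Let $m=n/2$ and $q=\lfloor m/3\rfloor$. Let $f_k$ be the Taylor polynomial of degree $q$ of the power $f^k$. Let $\beta_k$ be the sum of the moduli of the remaining coefficients, and put
$$\beta=2^{-m}+\sum_{k\ge0}\beta_k .$$
The $l$-th derivative of $\theta\mapsto f(e^{i\theta})^k$ is bounded by $C_{J,l}k^l\varrho^k$. So the $j$-th coefficient of $f^k$ has modulus at most $C_{J,l}k^l\varrho^kj^{-l}$. Thus $\beta=O(m^{1-l})$ for every $l\ge2$.

If $J$ is analytic, then $|f|\le\varrho_0<1$ on some circle of radius $R_0>1$. The same coefficient is then at most $\varrho_0^kR_0^{-j}$, so $\beta$ decays exponentially. In both cases, take $n$ large enough that $q\ge1$ and $\beta\le\min\{1,|\alpha|\}/2$.

*The two systems.* On $\mathbb C^m$, define the cyclic shifts
$$U_\pm e_j=e_{j+1}\ \ (j<m),\qquad U_\pm e_m=\pm e_1 .\tag{9}$$
The matrices $A=f(U_+)$ and $\tilde A=f(U_-)$ are normal, with spectra in $J$. Put $\Delta_0=f_1(U_-)-f_1(U_+)$. Then
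$$\|\Delta-\Delta_0\|\le2\beta,\qquad\|\Delta_0\|\le3,\qquad\|A^k-f_k(U_+)\|\le\beta_k .$$
Since $e_1^*\Delta_0e_m=-2\alpha$, we have $\|\Delta\|\ge|\alpha|$. Set $\epsilon_J=|\alpha|/2$.

*The noise.* Let $P$ project orthogonally onto the span of $e_1,\dots,e_q$. For $j\le q$, the matrices $U_+^j$ and $U_-^j$ differ only on basis vectors that wrap around. Hence $(I-P)\Delta_0=0$, and $\Delta_0$ annihilates $e_1,\dots,e_{m-q}$.

The range of $f_k(U_+)P$ lies in the span of $e_1,\dots,e_{2q}$, and $2q\le m-q$. Thus $\Delta_0f_k(U_+)P=0$. For $M_k=\Delta A^k$, these facts give
$$\|M_k\|\le2\varrho^k,\qquad\|(I-P)M_k\|\le2\beta\varrho^k,\qquad\|M_kP\|\le2\beta\varrho^k+3\beta_k .$$

Take $H=P+\sqrt\beta\,(I-P)$. Then
$$H^{-1}M_kH=PM_kP+\sqrt\beta\,PM_k(I-P)+\beta^{-1/2}(I-P)M_kH$$
has norm at most $6\sqrt\beta\varrho^k+3\beta_k$. These bounds sum to at most $9\sqrt\beta/(1-\varrho)$. Therefore, for every $N$,
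$$\sum_{k<N}M_kHH^*M_k^*\preceq\frac{81\beta}{(1-\varrho)^2}\,HH^* .\tag{10}$$

*Robust controllability.* The eigenvalues of $U_\pm$ are equally spaced on the unit circle, and all entries of their unit eigenvectors have modulus $m^{-1/2}$. The map $f$ is bi-Lipschitz on the circle, and $HH^*\succeq e_1e_1^*$. By Lemma A.2, both pairs are at distance at least $c_Jm^{-3/2}$ from uncontrollability.

*Passing to real matrices.* Identify $\mathbb C^m$ with $\mathbb R^n$. This preserves products, adjoints, norms and inequality (10). After complexification, each resulting pair is unitarily equivalent to the direct sum of the original pair and its complex conjugate. Its spectrum thus lies in $J\cup\bar J\subseteq K$, and its distance to uncontrollability is unchanged. Lemma A.1 gives
$$N_*(\mathcal A_n(K),\epsilon_J,1/4)\ge\frac{(1-\varrho)^2}{81\,n\beta}.$$
The bounds on $\beta$ complete the proof. ∎

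## Appendix G. Proof of Theorem 5

*Lower bound.* Assume $\varrho<1$, since otherwise there is nothing to prove. Use (9) with $m=n$, and take $A=\varrho U_+$, $\tilde A=\varrho U_-$ and $H=e_1$. Both pairs are controllable. We have $\|\Delta\|=2\varrho$ and $\Delta=HD$ with $D=-2\varrho e_n'$. Moreover,
$$D\Gamma_ND'\le4\varrho^2\sum_{j\ge1}\varrho^{2(jn-1)}=\frac4{\varrho^{-2n}-1}.$$
The claim follows from Lemma A.1.

*Upper bound.* Choose $T=\lceil Cn^2\log n\rceil$ so that $(e^4T^{2n-1})^n\le2^{T-n}$. Fix $A,\tilde A\in\varrho\,O(n)$ and $\eta>s_T(A,\tilde A)$. Let $\Sigma\succ0$ be as in Lemma 3.

By Lemma 1, $\det\Gamma_T\le2^{T-n}\det\Gamma_n$. Hence $\det\Gamma_{t+1}\le2\det\Gamma_t$ for some $n\le t<T$. Since $A\Gamma_tA'=\Gamma_{t+1}-\Sigma$, the positive definite matrix
$$\Gamma_{t+1}^{-1/2}A\Gamma_tA'\,\Gamma_{t+1}^{-1/2}$$
is at most $I$. Its determinant is at least $\varrho^{2n}/2$, so each of its eigenvalues is too. It follows that $A\Gamma_TA'\succeq\frac12\varrho^{2n}\Sigma$, and therefore
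$$\tfrac12\varrho^{2n}(\Delta A^{-1})\Sigma(\Delta A^{-1})'\preceq\Delta\Gamma_T\Delta'\preceq\eta\Sigma .$$
Thus $\rho(\Delta A^{-1})^2\le2\eta\varrho^{-2n}$.

The matrix $\Delta A^{-1}=\tilde AA^{-1}-I$ is normal, because $\tilde AA^{-1}$ is orthogonal. Its spectral radius therefore equals its norm $\|\Delta\|/\varrho$. Letting $\eta$ decrease to $s_T$ gives
$$s_T(A,\tilde A)\ge\tfrac12\varrho^{2n-2}\|\Delta\|^2 .$$
The bound on $T_*$ follows from the monotonicity of $s_T$. ∎
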